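# Aggregation Multigrid with Linear Cycle Cost and Polylogarithmic Amortized Update Time for Diagonally Dominant Symmetric M-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequences of linear systems whose matrices are nonsingular symmetric M-matrices with nonnegative row sums and differ by changes of individual couplings. We show that a plain aggregation hierarchy, with sparsified coarse matrices, can be repaired after each change instead of being set up again. At all times its AMLI-cycle gives a condition number of at most 2 and costs $O(\mathrm{nnz}(A))$ operations, for any sparsity pattern and any coefficients. The algorithm is randomized. Its guarantees hold with probability $1-\delta$, even if the changes depend on its earlier output. After a nearly linear setup, the amortized work per change is polylogarithmic in the dimension, the number of changes, the ratio of the extreme couplings, and $1/\delta$. Two facts make this possible: a local bound on the quality of an aggregate survives all repairs made elsewhere, and a sparsified coarse matrix can be repaired by restoring entries only. The analysis assumes exact arithmetic, and its absolute constants are very large.

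**Key words.** algebraic multigrid, aggregation, AMLI-cycle, preconditioner update, spectral sparsification, dynamic algorithms

**AMS subject classifications.** 65F08, 65F10, 65N55, 68W20

## 1. Introduction

Many computations require the solution of a long sequence of sparse symmetric positive definite (SPD) systems

$$A\mathbf x=\mathbf b \tag{1.1}$$

in which few entries of the $n\times n$ matrix change from one system to the next. Examples are fracture in network models, local mesh refinement, and coefficient identification. With algebraic multigrid (AMG), one then either repeats the setup or reuses part of the old hierarchy [9]. The first option processes the whole matrix however small the change. The second gives up the bound on the condition number, which the removal of one strong coupling can destroy.

We consider symmetric M-matrices with nonnegative row sums, and coarsening by plain aggregation. For this class, Napov and Notay [18, 19] bounded the two-grid condition number by the worst of the local qualities of the aggregates. They enforced a quality threshold during the setup, and used the AMLI-cycle [4] to extend the bound to any number of levels. They proved that the cycle has linear cost only for the model Poisson problem. Optimal multigrid for an algebraically defined class of this kind also appears among the questions collected in [3].

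Their quality measure has a further property. It depends only on the entries inside an aggregate and on the total weight that couples each member to the outside. It is therefore unaffected when *other* aggregates are broken up. This suggests a repair procedure: on each level, dissolve the aggregates that touch the modified coupling, and leave the rest alone.

The obstacle is the cost of the cycle. On a general graph, aggregation need not reduce the number of nonzeros, so the coarse matrices must be sparsified. A sparsifier is a global object, and one change of its input forces several changes of its output. If these count as changes for the next level, their number grows exponentially with the depth. This effect is why the dynamic graph hierarchies of [7, 12] have update time $n^{o(1)}$ rather than polylogarithmic.

We remove this growth. A sparsified matrix is repaired only by restoring weights that had been hidden, and these are located by local Gauss–Seidel relaxation. All the weight that can ever be restored is dominated by the matrix on which the coarser aggregates were certified. Restoring it therefore at most doubles their quality bound and triggers no further repair. As a result, the effects of one change add up over the levels instead of multiplying.

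Section 2 states the result and compares it with earlier work. Section 3 gives the two-grid analysis of a changing hierarchy, and section 4 treats the AMLI-cycle. Section 5 constructs and repairs one level. Section 6 bounds the total work.

**Notation.** For symmetric matrices, $A\preceq B$ means that $B-A$ is nonnegative definite. A *weight function* $w$ assigns a nonnegative number to each pair of distinct vertices, and its *edges* are the pairs of positive weight. For $e=\{u,v\}$ we write $x(e)=|x_u-x_v|$ and

$$w[x]=\sum_e w(e)\,x(e)^2 .$$

The *resistance* of an edge is $1/w(e)$, and that of a path is the sum over its edges. Arithmetic is exact and has unit cost.

## 2. Outline of the main result

Let $A=(a_{ij})$ be a symmetric M-matrix with nonnegative row sums. On $V=\{0,1,\dots,n\}$, set $w(\{i,j\})=-a_{ij}$ and $w(\{i,0\})=\sum_j a_{ij}$. Then $\mathbf x^TA\mathbf x=w[x]$ when $x_0=0$, and $A$ is nonsingular if and only if the graph of $w$ is connected.

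We call $A$ *$W$-admissible* if it is nonsingular and all positive weights lie in $[1,W]$. The lower bound is only a normalization. An *update* replaces one weight by another value, and may create or delete an edge.

**Theorem 2.1.** *There are an absolute constant $C$ and a randomized algorithm with the following property. Let $W\ge1$, $K\ge1$, and $0<\delta<1$ be given. Let a $W$-admissible matrix with $m_0$ nonzeros undergo $K$ updates, presented one at a time, each of which leaves it $W$-admissible. Then the following hold with probability at least $1-\delta$.*

(i) *Initially and after every update, the algorithm holds an explicit plain aggregation hierarchy for the current matrix $A$. Its AMLI-cycle defines an SPD matrix $B$ with*

$$A\preceq B\preceq 2A .$$

(ii) *The matrices, prolongations, and smoothers of this hierarchy have at most $C\,\mathrm{nnz}(A)$ entries in total. Applying $B^{-1}$ takes at most $C\,\mathrm{nnz}(A)$ operations.*

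(iii) *The total work for the setup and the updates is at most*

$$C\,(m_0+K)\log^C(4nKW/\delta).$$

*Each update may depend on all previous outputs and random choices of the algorithm.*

No setup work is postponed to the solve phase. At any moment, (1.1) can be solved to relative accuracy $\varepsilon$ in the energy norm in $O(\mathrm{nnz}(A)\log(1/\varepsilon))$ operations. The ratio $W$ enters only (iii), and only through its logarithm.

For a fixed matrix, preconditioners with bounded condition number and linear cost are known from sparsified Cholesky factorization [15]. The line of work begun in [21] gives a solver with expected cost $\mathrm{nnz}(A)(\log\log n)^{O(1)}\log(1/\varepsilon)$, setup included [14]. These constructions are static. Spectral sparsifiers can be maintained in polylogarithmic amortized time, with accuracy $1+\varepsilon$ for updates fixed in advance [1] and with polylogarithmic distortion for adaptive updates [6]. A sparsifier, however, does not supply an approximate inverse. The dynamic Schur complements of [10] have update time polynomial in the size of the graph. They also answer local queries, which our method does not. We are not aware of an earlier method that maintains an explicit preconditioner of bounded condition number and nearly linear cost, on general graphs, in polylogarithmic time per update.

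As in [19], the proof is organized around the inequalities $\sqrt{\bar\kappa_{\rm TG}}<\gamma<\tau$. Here $\bar\kappa_{\rm TG}$ bounds the two-grid condition number, $\gamma$ is the number of inner iterations, and $\tau$ is the coarsening factor. For a parameter $\Lambda$, we maintain

$$\bar\kappa_{\rm TG}=O(\Lambda\log\Lambda),\qquad \tau=\Lambda^{2/3},$$

and we finally take $\Lambda$ to be a large absolute constant. Constants in $O(\cdot)$ do not depend on $\Lambda$. The symbol $\Pi$ denotes any quantity bounded by $C\log^C(4nKW/\delta)$, where $C$ may depend on $\Lambda$.

Several ingredients are borrowed. The combination of low-stretch trees, sparsification, and recursive Chebyshev iteration is due to Spielman and Teng [21]. Sparsified coarse matrices are used in AMG in [11]. The idea that a repair which only adds edges prevents a cascade appears for spanners in [1], and the reduction of dynamic sparsification to expanders appears in [6].

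## 3. Two-grid analysis

The hierarchy has levels $\ell=1,\dots,L$. Level $\ell$ has a forest $F_\ell$ on $V$ and a weight function $w_\ell$ on $V$ with $N_\ell$ edges. The forest $F_1$ has no edges, and $w_1=w$.

The vertex sets of the trees of $F_\ell$ are the *cells* of level $\ell$. Let $\mathcal V_\ell$ be the space of vectors in $\mathbb R^V$ that are constant on each cell and vanish at $0$. The matrix $A_\ell$ represents $w_\ell[\cdot]$ on $\mathcal V_\ell$, with one unknown for each cell not containing $0$. An edge inside a cell contributes nothing to $A_\ell$. It is nevertheless stored and counted in $N_\ell$, since the cell may split later.

Each level $\ell<L$ also has a family of *branches*. A branch $b$ consists of a union of cells $V_b\subset V\setminus\{0\}$ and a set of edges $T_b$. These edges form a spanning tree on the cells of $V_b$, together with one edge from $V_b$ to an outside vertex, the *anchor*. The sets $V_b$ are disjoint and contain no anchors. Cells outside all the $V_b$ are *root cells*. We set

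$$F_{\ell+1}=F_\ell\cup\bigcup_b T_b . \tag{3.1}$$

A cell of level $\ell+1$, or *aggregate*, thus consists of one root cell and the branches anchored in it. The inclusion $\mathcal V_{\ell+1}\subset\mathcal V_\ell$ is the piecewise constant prolongation $P_\ell$. The aggregate containing $0$ plays the role of the set $G_0$ in [19].

The coarse weights have the form

$$w_{\ell+1}=w_\ell-d_\ell+h_\ell , \tag{3.2}$$

where $d_\ell$ is the weight that is hidden and $h_\ell$ compensates for it. Taking $d_\ell=h_\ell=0$ would give the Galerkin matrix.

To *build* level $\ell$ is to choose its branches, $d_\ell$, and $h_\ell$. When a level is discarded and built again, so are all coarser levels. The lifetime of one such choice is an *epoch* of the level. We write $w_\ell^0$ and $h_\ell^0$ for $w_\ell$ and $h_\ell$ at the start of the epoch, and $t_b$ for the restriction of $w^0_\ell$ to $T_b$. A pair of vertices is *changed* if it has been updated during the epoch. Within an epoch we obey three rules.

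- **(R1)** An update of $\{u,v\}$ dissolves, on every level, each branch whose set $V_b$ contains $u$ or $v$. The edges of $T_b$ leave the forests according to (3.1).
- **(R2)** The function $d_\ell$ equals $w_\ell^0$ on a set of *hidden* edges and vanishes elsewhere. This set contains no changed pair and can only shrink. An edge that leaves it is *released*.
- **(R3)** The function $h_\ell$ vanishes on changed pairs and equals $h_\ell^0$ on all others.

**Lemma 3.1.** *As long as a branch survives, the cells contained in $V_b$ do not change.*

*Proof.* Let $b$ belong to level $\ell$. A branch of a finer level that is dissolved by an update of $\{u,v\}$ lies, with its anchor, in the level $\ell$ cell of $u$ or of $v$. Only these two cells can split. If either is contained in $V_b$, then $b$ is dissolved. ∎

The structure described above therefore persists. The pieces of a root cell are root cells, and each branch follows its anchor.

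Every $x\in\mathcal V_\ell$ splits uniquely as $x=x_c+z$, with $x_c\in\mathcal V_{\ell+1}$ and $z$ zero on the root cells. Let $t=\sum_b t_b$, so that $t[x]=t[z]$. Let $S_\ell$ be the matrix of $t[\cdot]$ on the nonroot cells, and let $J_\ell$ be extension by zero from these cells. The matrix $S_\ell$ is SPD and block diagonal with one tree per block, so systems with it are solved in linear time. For $\mu\ge1$, define the additive two-grid preconditioner by

$$B_{{\rm TG},\ell}^{-1}=\frac1{8\mu}J_\ell S_\ell^{-1}J_\ell^T+\frac12P_\ell A_{\ell+1}^{-1}P_\ell^T . \tag{3.3}$$

Since $[J_\ell\;P_\ell]$ is square and invertible, the quadratic form of $B_{{\rm TG},\ell}$ is $8\mu\,t[x]+2w_{\ell+1}[x_c]$.

In the next theorem, the quality condition is checked only when a level is built.

**Theorem 3.2.** *Assume* (R1)–(R3)*, and suppose that every level $\ell<L$ satisfies the following.*

(a) *At the start of its epoch, $h^0_\ell(e)\le\mu\,w^0_\ell(e)$ for all $e$, and for every branch $b$*

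$$(w_\ell^0+h^0_\ell)[z]\le\mu\,t_b[z]\quad\text{for all }z\in\mathcal V_\ell\text{ supported in }V_b. \tag{3.4}$$

(b) *Throughout the epoch,*

$$2d_\ell[y]\le h_\ell[y]\quad\text{for all }y\in\mathcal V_{\ell+1}. \tag{3.5}$$

*Then, at all times, every $A_\ell$ is SPD and, for $\ell<L$,*

$$A_\ell\preceq B_{{\rm TG},\ell}\preceq32\mu\,A_\ell . \tag{3.6}$$

*Proof.* By (3.2), $w_\ell=w_1+\sum_{i<\ell}(h_i-d_i)$. The spaces are nested, so (3.5) gives

$$w_\ell[x]\ge w_1[x]+\sum_{i<\ell}d_i[x]\qquad(x\in\mathcal V_\ell). \tag{3.7}$$

In particular, $A_\ell$ is SPD.

Fix $\ell$, and let $D$ be the function $\sum_{i<\ell}d_i$ at the start of its epoch. No finer level is rebuilt during this epoch. On a pair that has not changed during it, $w_1$ and the $h_i$ are constant and the $d_i$ can only decrease. Hence

$$w_\ell^0(e)\le w_\ell(e)\le w_\ell^0(e)+D(e)\quad\text{for unchanged }e. \tag{3.8}$$

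It follows that $d_\ell\le w_\ell$, $t\le w_\ell$, and $h_\ell\le\mu w_\ell$ on every pair. The first of these inequalities shows that (3.2) defines nonnegative weights.

Write $z=\sum_bz_b$, where $z_b$ is supported in $V_b$. No changed pair meets $V_b$. By Lemma 3.1, $z_b$ already belonged to $\mathcal V_\ell$ at the start of the epoch. Applying (3.7) at that time gives $D[z_b]\le w^0_\ell[z_b]$. Thus (3.8) and (3.4) yield

$$(w_\ell+h_\ell)[z_b]\le(2w^0_\ell+h^0_\ell)[z_b]\le2\mu\,t_b[z_b].$$

An edge meets at most two of the sets $V_b$, and $\sum_bt_b[z_b]=t[x]$. Therefore

$$(w_\ell+h_\ell)[z]\le4\mu\,t[x].$$

By (3.2) and (3.5), $w_\ell[x_c]\le w_{\ell+1}[x_c]$. Consequently

$$w_\ell[x]\le2w_\ell[z]+2w_\ell[x_c]\le8\mu\,t[x]+2w_{\ell+1}[x_c],$$

which is the left inequality in (3.6). For the right one,

$$w_{\ell+1}[x_c]\le(w_\ell+h_\ell)[x-z]\le2(1+\mu)w_\ell[x]+8\mu\,t[x]\le12\mu\,w_\ell[x],$$

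and $8\mu+24\mu=32\mu$. ∎

Conditions (a) and (b) do not involve the current weights $w_\ell$. A release on a finer level therefore calls for no repair on level $\ell$.

## 4. The AMLI-cycle

This step is standard [4, 19]. Put

$$\epsilon=\frac1{64\mu},\qquad\gamma=\lceil8\sqrt\mu\,\rceil,\qquad\alpha=\frac{1+\epsilon}{1-\epsilon}.$$

With $C_\gamma$ the Chebyshev polynomial of degree $\gamma$, define a polynomial $q$ of degree $\gamma-1$ by

$$s\,q(s)=\frac{C_\gamma(\alpha)-C_\gamma\!\left(\frac{1+\epsilon-2s}{1-\epsilon}\right)}{1+C_\gamma(\alpha)} .$$

Since $C_\gamma(\alpha)\ge1+\gamma^2(\alpha-1)\ge3$, we have $\frac12\le s\,q(s)\le1$ on $[\epsilon,1]$.

Set $Z_L=A_L^{-1}$. For $\ell<L$, define $B_\ell^{-1}$ by (3.3) with $Z_{\ell+1}$ in place of $A_{\ell+1}^{-1}$, and set

$$Z_\ell=q(B_\ell^{-1}A_\ell)B_\ell^{-1}.$$

The preconditioner is given by $B^{-1}=Z_1$.

**Lemma 4.1.** *If* (3.6) *holds for all $\ell<L$, then $A\preceq B\preceq2A$. If in addition*

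$$N_{\ell+1}\le N_\ell/\tau\quad(\ell<L),\qquad N_L\le\Lambda,\qquad\gamma\le\tau/2, \tag{4.1}$$

*then the size of the hierarchy and the cost of applying $B^{-1}$ are at most $c\,\mathrm{nnz}(A)$, where $c$ depends only on $\gamma$ and $\Lambda$.*

*Proof.* Suppose that $\frac12A_{\ell+1}^{-1}\preceq Z_{\ell+1}\preceq A_{\ell+1}^{-1}$. Then (3.6) gives $A_\ell\preceq B_\ell\preceq64\mu A_\ell$, and hence $\frac12A_\ell^{-1}\preceq Z_\ell\preceq A_\ell^{-1}$. The first claim follows by induction.

Level $\ell$ has at most $N_\ell$ unknowns, because $A_\ell$ is nonsingular. Applying $Z_\ell$ takes $O(\gamma N_\ell)$ operations and $\gamma$ applications of $Z_{\ell+1}$, where levels without unknowns are skipped. Finally, $\sum_\ell\gamma^{\ell-1}N_\ell\le2N_1\le2\,\mathrm{nnz}(A)$. ∎

## 5. Aggregation procedure

### 5.1. Preliminaries

We need three tools. In a rooted spanning forest, identify all the roots to obtain a tree. The *route* of an edge $e$ is the path between its endpoints in this tree. Its *stretch* $\mathrm{str}(e)$ is $w(e)$ times the resistance of its route.

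**Lemma 5.1.** *Let $\Lambda$ be sufficiently large. Consider a connected weighted multigraph, with loops allowed, that has $N$ edges, weight ratio $W'$, and a distinguished vertex. In time $N\,\mathrm{polylog}(NW')$ one can compute a rooted spanning forest with at most $1+N/\Lambda$ roots, among them the distinguished vertex, such that*

$$\sum_e\mathrm{str}(e)^{3/4}=O(N\log^6\Lambda).$$

This is a truncated form of the construction of Alon, Karp, Peleg, and West [2], with a fractional power of the stretch as in [8]. The proof is in Appendix A.

The second tool combines two published randomized algorithms. For an unweighted graph with $m$ edges and a given $\phi$, Saranurak and Wang [20] find a vertex partition whose parts induce subgraphs of conductance at least $\phi$. It cuts $O(\phi m\log^3m)$ edges and takes time $O(\phi^{-1}m\log^4m)$. For a weighted graph on $p$ vertices and a fixed $\varepsilon$, Lee and Sun [16] find in nearly linear time a reweighted subgraph with $O(p/\varepsilon^2)$ edges whose Laplacian is within a factor $1\pm\varepsilon$ of the given one. The existence of such subgraphs is due to [5].

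**Lemma 5.2.** *Consider a loopless multigraph with $m$ edges of unit weight and degrees at most $3\Lambda$. In time $m\,\mathrm{poly}(\Lambda\log(2m/\delta'))$, and with probability at least $1-\delta'$, one can partition its vertices so that at most $m/\Lambda$ edges join different parts and each part $Q$ with $|Q|\ge2$ has the following properties.*

(i) *The Laplacian $L_Q$ of the induced subgraph has second smallest eigenvalue at least $\lambda=1/\mathrm{poly}(\Lambda\log 2m)$.*

(ii) *The algorithm provides integer weights $m_e\ge0$ on the edges inside $Q$, of which $O(|Q|)$ are nonzero. They define a graph $H_Q$ whose Laplacian is $\succeq L_Q$ and whose weighted degrees are at most three times the original degrees.*

*Proof.* Apply [20] to the underlying simple graph with $1/\phi=O(\Lambda^2\log^32m)$. Cheeger's inequality gives (i). Apply [16] in each part, and scale the result so that its Laplacian lies between $1.2L_Q$ and $2L_Q$. Rounding the weights up gives (ii).

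Edge counts and degrees can be checked directly. After halving $\lambda$, both spectral conditions hold with a margin of order $\lambda$ on the orthogonal complement of the constants. They can therefore be tested by the power method within the stated time. Repeating failed attempts gives the stated probability. ∎

The third tool is an extension lemma, which tells us what to release. For a weighted graph $H$ and a vertex set $X$, let $H^X$ be $H$ without the edges that have both endpoints in $X$.

**Lemma 5.3.** *Let $H$ be a graph on $Q$ with integer weights, weighted degrees at most $\Delta$, and second smallest Laplacian eigenvalue at least $\lambda\in(0,1]$. Let $X\subset Q$ be initially empty and grow one vertex at a time. One can deterministically maintain a growing set $Y\supset X$ such that $|Y|$ and the total work are at most $|X|\,\mathrm{poly}(\Delta\log(2|Q|)/\lambda)$, and the following holds. For every $x\in\mathbb R^Q$ there is a vector $\tilde x$ such that $\tilde x-x$ is constant on $Q\setminus Y$ and*

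$$H[\tilde x]\le2H^X[x].$$

The proof is in Appendix B. The lemma plays the role of expander pruning [20]. Here the small gap $\lambda$ affects only the size of $Y$, while the loss in energy is the constant 2. A polylogarithmic loss would not allow a cycle of linear cost.

### 5.2. Choice of the branches

We now build a level $\ell$ with $N=N_\ell>\Lambda$, given finer levels that satisfy (3.5). For the rest of this section, $w$ stands for $w_\ell^0$. The multigraph whose vertices are the cells and whose edges are those of $w$ is connected, by (3.7). The positive weights are at least 1 and have logarithm at most $\Pi$, as we check in section 6.

An *end* is a pair $(e,u)$, where $e$ is an edge and $u$ is one of its endpoints. Given the branches, its *load* is $1+w(e)\rho(e,u)$, with $\rho$ defined as follows.

- If $u$ is in a root cell, then $\rho(e,u)=0$.
- If both endpoints of $e$ are in $V_b$, then $\rho(e,u)$ is the resistance between their cells in $T_b$.
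- If only $u$ is in $V_b$, then $\rho(e,u)$ is the resistance $R_u$ in $T_b$ from the cell of $u$ to the anchor.

Put $\eta=\Lambda^{-3/4}\log^6\Lambda$.

**Lemma 5.4.** *In time $N\Pi$ one can choose branches such that there are $O(\eta N)$ root cells, the ends in each $V_b$ have total load at most $2\Lambda$, and all ends together have load $O(\Lambda\eta N)$.*

*Proof.* Apply Lemma 5.1 to the multigraph of cells, distinguishing the cell of $0$. Give each end of $e$ the mass $1+\mathrm{str}(e)$, and let $\Omega$ be the sum of these masses truncated at $\Lambda$. Since $\min(s,\Lambda)\le\Lambda^{1/4}s^{3/4}$, we have $\Omega=O(\Lambda\eta N)$.

Traverse the forest from the leaves upward. Mark a cell when the total mass in it, and in those descendants not yet cut off by a marked cell, exceeds $\Lambda$. This marks at most $\Omega/\Lambda$ cells. Mark the roots as well, and close the marked set under lowest common ancestors, which at most doubles its size. The marked cells are the root cells.

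Each component $U$ of the remaining forest has mass $\omega(U)\le\Lambda$, and $\sum_U\omega(U)\le\Omega$. It has one forest edge to a marked cell above it and, by the closure, at most one to a marked cell below it. If there is none below, $U$ becomes a branch.

Otherwise let $R$ be the resistance of the path between the two marked cells. For an edge $f$ of this path, let $c_f$ be the total weight of the edges that have an end in $U$ and whose route uses $f$. Following a device from [17] (see also [7]), delete an edge $f$ of the path for which $c_f$ is smallest. Then

$$c_fR\le\sum_{f'}\frac{c_{f'}}{w(f')}\le\omega(U),$$

where the sum runs over the path. The deletion turns $U$ into one or two branches.

Consider an end $(e,u)$ in such a branch $b$. The route of $e$, followed from $u$, either stays in $V_b$, or leaves it by the edge to the anchor, or leaves it by $f$. In the first two cases, $w(e)\rho(e,u)\le\mathrm{str}(e)$. In the third, $w(e)\rho(e,u)\le\mathrm{str}(e)+w(e)R$, and $e$ has only one end in $V_b$. The total load in $V_b$ is therefore at most $2\omega(U)$, and the claims follow. ∎

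The Cauchy–Schwarz inequality along the paths of $T_b$ now gives

$$w[z]\le2\Lambda\,t_b[z]\qquad(z\in\mathcal V_\ell\text{ supported in }V_b). \tag{5.1}$$

Also, $|T_b|\le2\Lambda$.

### 5.3. Choice of the coarse weights

An edge is *internal* to $b$ if it belongs to $T_b$ or has both endpoints in $V_b$. All other edges are *external*. An external edge has *class* $k$ if $2^k\le w(e)<2^{k+1}$. We sparsify each class separately. To avoid paying for every aggregate once per class, we first gather nearby ends.

Let $M$ be the edge set of a maximum weight spanning tree on the aggregates, and let $M_k$ consist of its edges of weight at least $2^k$. Both endpoints of a class $k$ edge lie in the same tree of the forest $F_{\ell+1}\cup M_k$. Take an Euler tour of each of these trees, traversing every edge twice. Give the edges of $F_{\ell+1}$ length zero, and give $f\in M_k$ the length

$$l_k(f)=\min\{1,(\Lambda2^k/w(f))^{1/2}\}.$$

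**Groups.** The class $k$ ends in one set $V_b$ form a group, placed at a fixed visit of the tour to the anchor of $b$. A class $k$ end in a root cell forms a group by itself, placed at a fixed visit to its own vertex.

**Segments.** Scan the groups in the order of each tour and collect them into segments. Start a new segment at the next group if the current one has load at least $\Lambda$, or if the tour from its first group to the next group has length at least 1. The *walk* of a segment is the part of the tour between its first and last groups. Each segment has load at most $3\Lambda$, and its walk has length less than 1.

**Portals.** For $0\le s\le\log_22\Lambda$, the ends in a segment whose load lies in $[2^s,2^{s+1})$ form a portal. It contains at most $3\Lambda2^{-s}$ ends.

The class $k$ edges whose two ends lie in different segments define a multigraph on the portals that they meet. Give these edges unit weights and apply Lemma 5.2. Set $m_e=0$ on all edges to which that lemma assigns no weight, and define

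$$h^0_\ell(e)=\bigl(72\,m_e+4800\cdot\mathbf 1_{e\in M}\bigr)\,w(e). \tag{5.2}$$

Initially we hide every edge except those that join different parts in Lemma 5.2.

**Proposition 5.5.** *Immediately after the level is built, $N_{\ell+1}=O(N\Lambda^{-3/4}\log^8\Lambda)$. Condition* (a) *of Theorem* 3.2 *holds with $\mu=O(\Lambda\log\Lambda)$.*

*Proof.* A tour of total load $a$ and length $l$ has at most $1+a/\Lambda+l$ segments. If it has at least two, their number is at most $2(a/\Lambda+l)$. Only such tours contribute portals to the multigraphs.

For $f\in M$, the sum of $l_k(f)$ over all $k$ with $2^k\le w(f)$ is $O(\log\Lambda)$. By Lemma 5.4, these tours therefore have $O(\eta N\log\Lambda)$ segments and $O(\eta N\log^2\Lambda)$ portals, over all classes together. The edges of $w_{\ell+1}$ are those of $M$, those with $m_e>0$, and at most $N/\Lambda$ edges between parts. This proves the first claim.

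Since $m_e\le9\Lambda$, we have $h_\ell^0\le O(\Lambda)\,w$ on every edge. In view of (5.1), it remains to bound $\sum_em_ew(e)z(e)^2$ for $z\in\mathcal V_\ell$ supported in $V_b$. We use the Hardy inequality

$$\sum_{i\in\mathbb Z}2^{-i}\max_{u\in V_b:\,R_u\le2^i}z_u^2\le7\,t_b[z], \tag{5.3}$$

where an empty maximum is zero. To prove it, let $R_f$ be the resistance from the anchor to the far end of $f\in T_b$. Along the path from the anchor to $u$, we have $\sum_f1/(w(f)\sqrt{R_f})\le2\sqrt{R_u}$. For $R_u\le2^i$, the Cauchy–Schwarz inequality then gives

$$z_u^2\le2\cdot2^{i/2}\sum_{f:\,R_f\le2^i}\sqrt{R_f}\;w(f)z(f)^2 .$$

Multiply by $2^{-i}$ and sum over $i$. Since $2/(1-2^{-1/2})<7$, this gives (5.3).

Now fix $k$ and $s$. The corresponding external ends in $V_b$ all lie in one portal. They satisfy $R_u<2^i$ with $i=s+1-k$, and the sum of $m_ew(e)$ over them is at most

$$9\Lambda2^{-s}\cdot2^{k+1}=36\Lambda\,2^{-i}.$$

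Summing over $k$ with (5.3), and then over the $O(\log\Lambda)$ values of $s$, gives the bound $O(\Lambda\log\Lambda)\,t_b[z]$. ∎

### 5.4. Repair

The tours, segments, portals, and graphs $H_Q$ stay fixed during the epoch. A segment and its portals become *broken* as soon as one of the following happens:

- a branch that has a group in the segment is dissolved;
- an edge that has an end in the segment is updated;
- an edge of its walk is removed from $F_{\ell+1}$, or belongs to $M$ and is updated.

All other segments are *intact*. For each part $Q$ with $|Q|\ge2$, let $X_Q$ consist of its broken portals and their neighbors in $H_Q$. Maintain the set $Y_Q\supset X_Q$ of Lemma 5.3, with $\Delta=9\Lambda$. The hidden edges are then

1. the internal edges of surviving branches;
2. the external edges with both ends in the same intact segment;
3. the edges of the portal multigraphs that join two portals of the same set $Q\setminus Y_Q$.

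This set only shrinks and contains no changed pair, as (R2) requires.

**Proposition 5.6.** *Inequality* (3.5) *holds throughout the epoch. If $L=O(\log n)$, the first $j$ updates of the epoch cause at most $j\Pi$ releases on this level, and at most $j\Pi$ work in Lemma* 5.3.

*Proof.* Let $y$ belong to the current space $\mathcal V_{\ell+1}$. Hidden internal edges have $y(e)=0$.

For an intact segment $\sigma$ of class $k$, let $y_\sigma$ be the value of $y$ at the start of its walk. Let $o_\sigma$ be the sum of $y(f)$ over the traversals of edges $f\in M$ in the walk. The other edges of the walk are still in $F_{\ell+1}$, and the branches with a group in $\sigma$ survive. Hence

$$|y_u-y_\sigma|\le o_\sigma\quad\text{for every end }(e,u)\text{ in }\sigma. \tag{5.4}$$

The walk has length less than 1, so its edges from $M$ satisfy $l_k(f)^2=\Lambda2^k/w(f)<1$. By the Cauchy–Schwarz inequality,

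$$\Lambda2^ko_\sigma^2\le\Lambda2^k\sum_f\frac{y(f)^2}{l_k(f)}=\sum_fl_k(f)\,w(f)\,y(f)^2 .$$

Each $f$ is traversed at most twice per class, and its lengths below 1 form a geometric sequence with ratio $2^{-1/2}$. Summing over the intact segments of all classes gives

$$\Lambda\sum_k2^k\sum_\sigma o_\sigma^2\le7\sum_{f\in M\text{ unchanged}}w(f)\,y(f)^2 . \tag{5.5}$$

Now fix a class. For an edge $e$ whose ends lie in intact segments $\sigma$ and $\sigma'$, put $\hat y(e)=|y_\sigma-y_{\sigma'}|$. By (5.4),

$$y(e)^2\le3(\hat y(e)^2+o_\sigma^2+o_{\sigma'}^2),\qquad\hat y(e)^2\le3(y(e)^2+o_\sigma^2+o_{\sigma'}^2). \tag{5.6}$$

On a part $Q$, let $x$ equal $y_\sigma$ on the portals of each intact segment $\sigma$, and zero on broken portals. Take $\tilde x$ from Lemma 5.3. The hidden edges of $Q$ avoid $Y_Q$, so

$$\sum_{e\text{ hidden in }Q}\hat y(e)^2\le\tilde x^TL_Q\tilde x\le H_Q[\tilde x]\le2H_Q^{X_Q}[x].$$

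No edge of $H_Q^{X_Q}$ meets a broken portal. These edges are therefore unchanged, and (5.6) applies to them. Hidden edges of the second kind have $\hat y(e)=0$.

A segment has at most $3\Lambda$ ends, and the $m_e$ sum to at most $9\Lambda$ over them. Using (5.6) twice, we obtain for this class

$$\sum_{e\text{ hidden}}y(e)^2\le18\sum_{e\text{ unchanged}}m_e\,y(e)^2+171\Lambda\sum_\sigma o_\sigma^2 .$$

Multiply by $2^{k+1}$, sum over $k$, and use (5.5):

$$d_\ell[y]\le\sum_{e\text{ unchanged}}\bigl(36\,m_e+2394\cdot\mathbf 1_{e\in M}\bigr)w(e)\,y(e)^2\le\tfrac12h_\ell[y].$$

For the second claim, note that one update dissolves at most two branches per level. It thus removes at most $4\Lambda L$ edges from $F_{\ell+1}$. Each of these edges, and the updated edge itself, lies in at most two walks per class. A dissolved branch of level $\ell$ has at most $2\Lambda$ groups and at most $2\Lambda$ internal edges. So one update breaks at most $\Pi$ segments.

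Since portals have bounded degree, $\sum_Q|X_Q|\le j\Pi$ after $j$ updates. Lemma 5.3 gives the same form of bound for $\sum_Q|Y_Q|$ and for the work. Each segment or portal accounts for at most $3\Lambda$ releases. ∎

## 6. Cost of the updates

Take $\mu$ from Proposition 5.5 and put $\tau=\Lambda^{2/3}$. Fix $\Lambda$ so large that $\gamma\le\tau/2$ and that every newly built level satisfies

$$N_{\ell+1}\le N_\ell/(2\tau). \tag{6.1}$$

To *coarsen from level $\ell$* is to discard the branches and the functions $d_i,h_i$ of all levels $i\ge\ell$, and then to build levels $\ell,\ell+1,\dots$ until a level with at most $\Lambda$ edges is reached. That level becomes level $L$. The initial setup coarsens from level 1.

**Algorithm 6.1** (update of one weight).

1. Store the new weight and apply (R1) and (R3).
2. On each level, break segments and release edges as in section 5.4. Recompute the affected weights from (3.2).
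3. Find the smallest $\ell$ such that either $\ell<L$ and $N_{\ell+1}>N_\ell/\tau$, or $\ell=L$ and $N_L>\Lambda$. If there is one, coarsen from level $\ell$.

*Proof of Theorem* 2.1. Suppose first that every call to Lemma 5.2 succeeds. Step 3 maintains (4.1). Propositions 5.5 and 5.6 supply the hypotheses of Theorem 3.2, so Lemma 4.1 gives (i) and (ii).

A level $\ell$ is built only when $\Lambda<N_\ell\le N_1\tau^{1-\ell}$. Hence $L=O(\log n)$. By (3.2) and (5.2), $w_\ell(e)$ is an integer multiple of $w_1(e)$ and is at most $(1+\mu)^{\ell-1}w_1(e)$. This justifies the assumption on the weights in section 5.2, and shows that there are at most $\Pi$ classes.

*Data structures.* We use Euler tour trees [13] over deterministic balanced search trees. They support linking, cutting, locating a vertex or edge in a tour, and counting or listing items attached to a tree. Each operation or listed item costs $O(\log n)$.

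For each possible level and class, one such structure represents $F_{\ell+1}\cup M_k$ as it was at the start of the epoch. It is brought up to date only when the level is built, by removing the old $M_k$, replaying the forest changes, and inserting the new $M_k$. Initializing these structures costs $n\Pi$, and each forest change is replayed at most $\Pi$ times. They let us sort the groups and the traversals of $M_k$ without inspecting the interior of the cells. Apart from the replay, building a level therefore costs $N_\ell\Pi$. During the epoch, they also identify the walks that contain a removed edge.

Another structure per level represents the current forest $F_\ell$. Its items are the ends of the edges of $w_\ell$ and one representative of each cell of level $\ell-1$. Every item carries the label of its cell, which makes $A_\ell$ (as an edge list) and $P_{\ell-1}$ explicit. Until a finer level is rebuilt, cells only split, and we relabel the side with fewer items. The potential $\sum s\log s$, where $s$ runs over the item counts of the cells, shows that this costs $\Pi$ amortized per item created.

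Thus, apart from step 3, the updates cost at most $(K+R)\Pi$, where $R$ is the total number of releases. The epochs of one level are disjoint in time, so Proposition 5.6 gives $R\le K\Pi$.

*Rebuilding.* By (6.1), coarsening from level $\ell$ costs $N_\ell\Pi$. The removal of old data is charged to its construction. Suppose that step 3 selects $\ell<L$, at the end of an epoch with $j$ updates and with $r$ releases on all levels together. Let $N^0$ be the value of $N_\ell$ at the start of this epoch.

During the epoch, an edge can enter $w_{\ell+1}$ only through an update or a release. By (3.8), it can leave $w_\ell$ only through an update. Hence $N^0\le N_\ell+j$, and

$$N_\ell<\tau N_{\ell+1}\le\frac{N^0}2+\tau(j+r)\le\frac{N_\ell+j}2+\tau(j+r).$$

It follows that $N_\ell\le3\tau(j+r)$. If step 3 selects $\ell=L$, then $N_L$ is at most $\Lambda+1$ plus the number of releases caused by the current update. Each update and each release is charged at most $O(\log n)$ times. All rebuilding therefore costs $(K+R)\Pi$. The initial setup costs $m_0\Pi$, and (iii) follows.

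*Probability.* Randomness is used only in Lemma 5.2, which is called at most $K\Pi$ times before any failure. Each call uses fresh random bits, so it succeeds with probability at least $1-\delta'$ conditionally on the entire past. Taking $\delta'=\delta/(K\Pi)$ proves the theorem, also for updates that depend on that past. ∎

## 7. Conclusions

For nonsingular symmetric M-matrices with nonnegative row sums, local quality control gives more than a convergence bound for one matrix. With sparsified coarse matrices, it gives a hierarchy whose condition number is at most 2 and whose cycle has linear cost, and both properties can be kept under arbitrary changes of the couplings in polylogarithmic amortized time.

The result has several limitations. The update bound is amortized, holds with high probability, and depends on $\log W$. The auxiliary structures need more memory than the hierarchy itself. It is the preconditioner that is updated, so a new solution still requires cycles of linear cost. Finally, the value of $\Lambda$ required by the proof is far too large for computation, and we report no experiments. Rule (R1) and Theorem 3.2 do not depend on that value and could be combined with practical aggregation algorithms.

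## Appendix A. Proof of Lemma 5.1

Scale the resistances $r_e=1/w(e)$ so that the smallest is 1. Put

$$\zeta=(100\ln\Lambda)^4,\qquad\beta=\tfrac12\zeta^{-3/4},\qquad p=1+\lceil4\beta^{-1}\ln\Lambda\rceil .$$

Then $(1+\beta)^{p-1}\ge\Lambda^2$ and $8p+3\le\zeta$.

We grow a forest in stages $i=0,1,\dots$. At the start of stage $i$, it consists of *rooted* trees of depth at most $\zeta^i$ and *free* trees of diameter at most $\zeta^i$, both measured by resistance. Initially all trees are single vertices, and only the distinguished vertex is rooted.

An edge is *settled* if its endpoints lie in the same free tree, or both lie in rooted trees. It is *active* in stage $i$ if it is unsettled and $r_e\le\zeta^i$. An active edge has mass $(\zeta^i/r_e)^{3/4}\ge1$. Let $\Phi_i$ be the total active mass.

In stage $i$, consider the graph whose vertices are the free trees and whose edges are the active edges between them. Repeatedly choose a remaining vertex and grow a breadth-first ball around it in the remaining graph. Stop at the first radius less than $p$ at which the mass leaving the ball is at most $\beta$ times the mass inside it. If there is no such radius, stop at radius $p$ and call the ball *large*. Then remove the ball. A large ball contains mass at least $(1+\beta)^{p-1}\ge\Lambda^2$.

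Join each ball into one tree along its breadth-first edges. This tree has diameter at most $(4p+1)\zeta^i$. Give each large ball a root. Then, simultaneously, attach every other ball that has an active edge to a rooted tree, using one such edge. The depth is now at most $(8p+3)\zeta^i\le\zeta^{i+1}$, so the invariant holds for the next stage.

An active edge that remains unsettled joins two different balls, neither of which is large. Such edges have total mass at most $\beta\Phi_i$. If $\nu_{i+1}$ edges become active in the next stage, then

$$\Phi_{i+1}\le\zeta^{3/4}(\beta\Phi_i+\nu_{i+1})=\tfrac12\Phi_i+\zeta^{3/4}\nu_{i+1}.$$

Hence $\sum_i\Phi_i\le2\zeta^{3/4}N$. For large $\Lambda$, the number of large balls is at most $2\zeta^{3/4}N/\Lambda^2\le N/\Lambda$. After $O(\log(2NW'))$ stages of linear cost, all edges are settled. By connectivity, all trees are then rooted.

An edge that becomes settled in stage $i$ has a route of resistance at most $2\zeta^{i+1}$, and this route does not change later. If the edge was active, $\mathrm{str}(e)^{3/4}$ is at most $(2\zeta)^{3/4}$ times its mass. Otherwise $\mathrm{str}(e)\le2\zeta$. Loops have stretch zero. Therefore

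$$\sum_e\mathrm{str}(e)^{3/4}\le(2\zeta)^{3/4}(2\zeta^{3/4}+1)N=O(N\log^6\Lambda).\qquad∎$$

## Appendix B. Proof of Lemma 5.3

Let $G$ be the Laplacian of $H$, and put

$$a=\frac{2+\ln|Q|}{\lambda},\qquad\theta=\frac{\lambda}{2(1+\Delta a)} .$$

*The algorithm.* Maintain a vector $g\in[0,1]^Q$, initially zero. When $v$ joins $X$, set $g_v=1$. Then, as long as some $v\notin X$ has $-(Gg)_v>\theta$, replace $g_v$ by the weighted average of its neighbors. Let $Y$ be the support of $g$. Once this support has more than $|Q|/2$ elements, set $Y=Q$ permanently.

The entries of $g$ only increase. Adding a vertex to $X$ raises $H[g]$ by at most $\Delta$, and each relaxation lowers it by at least $\theta^2/\Delta$. There are thus at most $|X|\Delta^2/\theta^2$ relaxations, each of cost $O(\Delta)$. This proves the bounds on $|Y|$ and on the work.

If $X$ is empty, take $\tilde x=x$. If $Y=Q$, take $\tilde x=0$. In the remaining case, put $I=Y\setminus X$ and $E=Q\setminus Y$.

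*A bound on the flux.* Since $|I|\le|Q|/2$, the smallest eigenvalue of $G_{II}$ is at least $\lambda/2$. The matrix $e^{-sG_{II}}$ is nonnegative with row sums at most 1. Thus $G_{II}^{-1}$ is nonnegative, and

$$\|G_{II}^{-1}\mathbf 1\|_\infty\le\int_0^\infty\min\{1,\sqrt{|Q|}\,e^{-\lambda s/2}\}\,ds=a .$$

Let $g^*$ equal 1 on $X$ and 0 on $E$, and be harmonic on $I$. Since $-(Gg)_v\le\theta$ outside $X$, we have $g^*-g\le\theta a$ on $I$. Consequently

$$-(Gg^*)_v\le\theta(1+\Delta a)=\lambda/2\qquad(v\in E). \tag{B.1}$$

*The extension.* For a constant $c$, let $z$ equal $x-c$ on $X$ and 0 on $E$, and be harmonic on $I$. Set $\tilde x=x-c\mathbf 1-z$. Then $\tilde x$ vanishes on $X$ and equals $x-c$ on $E$. Its derivative with respect to $c$ is $g^*-\mathbf 1$, whose entries have a negative sum. We can therefore choose $c$ so that the entries of $\tilde x$ sum to zero. This gives

$$\|\tilde x\|^2\le H[\tilde x]/\lambda . \tag{B.2}$$

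Let $G^X$ be the Laplacian of $H^X$. Its rows outside $X$ agree with those of $G$. Its Schur complement on $X\cup E$ is a Laplacian, with weights $c_{uv}\ge0$. For $v\in E$,

$$-(G^Xz)_v=\sum_{u\in X}c_{uv}z_u,\qquad\sum_{u\in X}c_{uv}=-(Gg^*)_v .$$

Moreover, $H^X[z]\ge\sum_{u\in X,\,v\in E}c_{uv}z_u^2$. The Cauchy–Schwarz inequality and (B.1) give

$$\sum_{v\in E}(G^Xz)_v^2\le\frac\lambda2H^X[z].$$

The vector $\tilde x$ vanishes on $X$, and $G^Xz$ vanishes on $I$. Together with (B.2), this yields the strengthened Cauchy–Schwarz inequality

$$|\tilde x^TG^Xz|\le\bigl(\tfrac12H[\tilde x]\,H^X[z]\bigr)^{1/2}.$$

Finally $H^X[\tilde x]=H[\tilde x]$, so

$$H^X[x]=H[\tilde x]+2\tilde x^TG^Xz+H^X[z]\ge\tfrac12H[\tilde x].\qquad∎$$
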